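# Trustworthy Generative Pseudoinverses via Polar Factorization and Dithering

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine what a generative pseudoinverse learns from its likelihood objective: every nearly optimal flow approximates a Brenier polar factorization of the degradation. Inverting the flow at the clean measurement can then hallucinate with probability tending to one, even while meeting a consistency bound. One change at test time, adding Gaussian noise of the width used in training, makes the sampler converge to the true posterior as the width and the excess loss vanish. This holds for every semialgebraic degradation, including discontinuous and rank-deficient ones, and we give dimension-free error bounds for smooth and for quantized measurement laws.

## 1 Introduction

Image restoration seeks $x\in\mathbb R^n$ given $y=\mathcal D(x)\in\mathbb R^d$, with $d<n$. The generative pseudoinverse of Floros et al. (2025) is a bijection $x\leftrightarrow(w,z)$, trained with a likelihood loss in which a Gaussian penalty of width $\sigma$ ties $w$ to $\mathcal D(x)$. Images are restored by inverting at $w=y$ with a fresh $z$. Kruse et al. (2021) and Liang et al. (2021) use losses of the same form.

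Floros et al. bound the mean squared consistency error by $2d\sigma^2$ for a model with the true prior and a Gaussian likelihood. In a bijection, however, $w$ is a function of $x$, so their hypothesis is an idealization of the trained network. This leaves a basic question open:

*Does minimizing the training loss make the restorations trustworthy?*

Known posterior guarantees for invertible networks concern other losses, designed to vanish at the correct answer (Ardizzone et al., 2019; Hagemann & Neumayer, 2021; Shekhar et al., 2026). The exact consistency of Ehrlich et al. (2026) holds for a smooth, full-rank surrogate of $\mathcal D$. The closest work is Heilenkötter (2025). For a square linear operator, he derives the first-order condition of a smooth minimizer of the likelihood loss and recognizes an implicit Euler step of diffusion. He also considers sampling by perturbing the measurement, in the manner of class-conditional flows (Izmailov et al., 2020). For noisy data he sets this aside and studies point estimation.

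We answer the question for noiseless data, without assuming that $\mathcal D$ is smooth or that a minimizer exists. The answer has two parts:

- We solve the population training problem and show that the usual sampler has no such guarantee. When the measurements have a density, it samples the posterior of a *different* measurement. Its sharp consistency constant is $2.0766\ldots$, which exceeds $2$, and it can output an exponentially rare feature with probability tending to one.
- We give a necessary and sufficient condition for the same networks to be trustworthy when their input is dithered. We verify it for all rectifiable measurement laws. These cover downsampling, clipping, JPEG, Fourier magnitudes and ReLU classifiers.

## 2 Normalizing Flows

Throughout, $1\le d<n$, and the prior $p$ is a compactly supported density with finite differential entropy $h(p)$. The degradation $\mathcal D$ is bounded and Borel; a linear one may be clipped outside the support of $p$. We write $q=\mathcal D_\#p$ for the measurement law, $p(\cdot|y)$ for the posterior, $\gamma$ for a standard Gaussian and $q_\sigma=q*\mathcal N(0,\sigma^2I)$. Total variation, TV, takes values in $[0,1]$.

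A flow is a homeomorphism $f=(f_{\mathcal Y},f_{\mathcal Z}):\mathbb R^n\to\mathbb R^d\times\mathbb R^{n-d}$ that obeys the change-of-variables formula with a continuous Jacobian $J_f>0$. An affine coupling layer (Dinh et al., 2017) fixes a split $(u,v)$ of the coordinates and applies, in turn,

$$u\leftarrow e^{s_1(v)}\odot u+t_1(v),\qquad v\leftarrow e^{s_2(u)}\odot v+t_2(u).$$

The conditioners $s_i,t_i$ range over any class of continuous networks that approximates all continuous functions uniformly on compact sets.

A *system* is a flow together with a conditional density $r(z|w)$. Its loss is

$$\mathcal L(f,r)=\mathbb E_{x\sim p}\Big[\frac{|f_{\mathcal Y}(x)-\mathcal D(x)|^2}{2\sigma^2}-\log r\big(f_{\mathcal Z}(x)|f_{\mathcal Y}(x)\big)-\log J_f(x)\Big].\tag{1}$$

For $r=\gamma$ this is, up to a constant, the objective of Algorithm 1 of Floros et al. A general $r$ accounts for their diffusion refinement. For an input law $\mu$, let $P_\mu$ be the law of $f^{-1}(w,z)$ when $w\sim\mu$ and $z\sim r(\cdot|w)$.

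## 3 Optimal Transport

One step of the scheme of Jordan et al. (1998) minimizes

$$\mathcal F(\mu)=\frac{W_2^2(\mu,q)}{2\sigma^2}-h(\mu)$$

over densities with finite second moment. The first two facts below are standard, and the third is the contraction principle of Jacobs et al. (2022). We include proofs because $q$ may be singular. Here $\varphi^*$ is the convex conjugate.

**Lemma 1 (Appendix A).** *(i) The functional $\mathcal F$ has a unique minimizer,*

$$\rho(w)=\rho_\sigma(w)=\exp\frac{\varphi(w)-|w|^2/2}{\sigma^2},$$

*where $\varphi$ is convex and Lipschitz, and $T=\nabla\varphi$ pushes $\rho$ to $q$.*

*(ii) Put $G(w,y)=\sigma^{-2}(\varphi(w)+\varphi^*(y)-\langle w,y\rangle)\ge0$. Every coupling $(W,Y)$ of an admissible $\mu$ with $q$ satisfies*

$$\frac{\mathbb E|W-Y|^2}{2\sigma^2}-h(\mu)=\mathcal F(\rho)+D_{\rm KL}(\mu\|\rho)+\mathbb E\,G(W,Y).\tag{2}$$

*(iii) If $\rho'$ is the minimizer for another compactly supported law $q'$, then $\mathrm{TV}(\rho,\rho')\le\mathrm{TV}(q,q')$.*

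## 4 Proposed Method

We ask a sampler to respect the measurement, to produce realistic images and to report every feature with its correct probability.

**Definition 1 (Trustworthiness).** *A sequence of samplers $y\mapsto\hat x$ is trustworthy if, for $y\sim q$:*

- *(a) $\mathcal D(\hat x)-y\to0$ in probability;*
- *(b) $\mathrm{TV}(\operatorname{law}\hat x,p)\to0$;*
- *(c) $\mathbb E\,|\mathbb P(\hat x\in A\,|\,y)-p(A|y)|\to0$ for every Borel set $A$.*

### 4.1 Training as Polar Factorization

**Theorem 1 (Appendix B).** *Every system satisfies*

$$\mathcal L(f,r)=h(p)+\mathcal F(\rho)+\varepsilon,\qquad \varepsilon:=D_{\rm KL}(p\|P_\rho)+\mathbb E_p\,G(f_{\mathcal Y}(x),\mathcal D(x)).\tag{3}$$

*The infimum of $\varepsilon$ is zero, already for two coupling layers and $r=\gamma$, so $\varepsilon$ is the excess loss. Moreover,*

$$\mathbb E_p|\mathcal D(x)-T(f_{\mathcal Y}(x))|\le2\sigma\sqrt{\pi d\,\varepsilon},\tag{4}$$

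*and, for every input law $\mu$,*

$$|\mathrm{TV}(P_\mu,p)-\mathrm{TV}(\mu,\rho)|\le\sqrt{\varepsilon/2}.\tag{5}$$

**Remark 1.** Training enforces $\mathcal D\approx\nabla\varphi\circ f_{\mathcal Y}$, with $f_{\mathcal Y}$ carrying $p$ approximately to $\rho$. This is a polar factorization (Brenier, 1991), and the flow contains only its measure-preserving factor. The relation $T(w)=w+\sigma^2\nabla\log\rho(w)$ extends Heilenkötter's first-order condition. Unlike stability estimates that assume a Lipschitz transport map (Li & Nochetto, 2021), (4) needs no regularity of $T$.

### 4.2 Inversion at the Clean Measurement

The *clean sampler* returns $\hat x=f^{-1}(y,z)$ with $z\sim r(\cdot|y)$.

**Theorem 2 (Appendix C).** *Suppose that $q$ has a density, and fix $\sigma$. Along any sequence of systems with $\varepsilon\to0$, the pair $(y,\hat x)$ of the clean sampler converges in law to $q(dy)\,p(dx|T(y))$, and*

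$$\lim\mathbb E|\mathcal D(\hat x)-y|^2=\mathbb E_q|T(y)-y|^2\le c_*d\sigma^2,\qquad c_*=\min_{s>1}\frac{s\log(1+s)}{s-1}=2.0766\ldots$$

*No smaller constant is valid for all problems and dimensions.*

The clean sampler can fail in three further ways.

**Theorem 3 (Appendix D).** *Fix $\sigma,\delta>0$ and use the clean sampler.*

*(i) Collapse. Every problem has a two-layer system with $r=\gamma$ and $\varepsilon<\delta$ for which two independent restorations of the same $y\sim q$ are within distance $\delta$ with probability at least $1-\delta$.*

*(ii) Planting. Let $m$ be the mass of the singular part of $q$, and let $A$ be any open set with $p(A)>0$. Some two-layer system with $r=\gamma$ and $\varepsilon<\delta$ has $\mathbb P(\hat x\in A)\ge m-\delta$.*

*(iii) Forced hallucination. For every large $d$, there are a problem with $\mathcal D$ linear on the support of $p$, and a set $A$ with $p(A)=e^{-d/4}$, such that $\mathbb P(\hat x\in A)\to1$ along every sequence with $\varepsilon\to0$. The limiting consistency error is at most $(\sqrt d+1)^2\sigma^2$.*

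**Remark 2.** Property (c) forces the conditional variances of bounded features to converge to their posterior values. By (i), vanishing $\sigma$ and $\varepsilon$ therefore cannot guarantee that the clean sampler is trustworthy, unless the posterior is almost surely a point mass.

### 4.3 Posterior Sampling via Dithering

By (5), the flow expects inputs from $\rho$, whereas the clean sampler supplies inputs from $q$. The law $\rho$ is unknown, but we can imitate it without retraining.

> **Algorithm 1: Dithered generative pseudoinverse**
>
> **Input:** a measurement $y$ and a system $(f,r)$ trained with width $\sigma$
>
> 1. Draw $\xi\sim\gamma$ and set $w=y+\sigma\xi$.
> 2. Draw $z\sim r(\cdot|w)$.
> 3. Return $\hat x=f^{-1}(w,z)$.

**Definition 2 (Rectifiability).** *The law $q$ is rectifiable if it is a countable sum of measures, each having a density on some $C^1$ submanifold of $\mathbb R^d$. The dimensions may vary from $0$ to $d$.*

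Our main result requires no relation between $\sigma$ and $\varepsilon$, and no Lipschitz bound on the networks.

**Theorem 4 (Appendix E).** *Take any sequence of systems with $\sigma\to0$ and $\varepsilon\to0$. Algorithm 1 is trustworthy if and only if, along this sequence,*

$$\mathrm{TV}(q_\sigma,\rho_\sigma)\to0.\tag{6}$$

*Condition (6) holds whenever $q$ is rectifiable. In particular, it holds for every prior if $\mathcal D$ is semialgebraic, or if $\mathcal D$ is $C^1$ with locally constant rank on an open set of full prior probability.*

For smooth laws and for discrete laws, we also have explicit bounds.

**Theorem 5 (Appendix F).** *Run Algorithm 1 on $y\sim q$ with any system.*

*(i) If $q$ has finite Fisher information $\mathcal I=4\int|\nabla\sqrt q|^2$, then, for independent $x\sim p$ and $\xi\sim\gamma$,*

$$\mathrm{TV}\big(\operatorname{law}(y,\hat x),\ \operatorname{law}(\mathcal D(x)+\sigma\xi,x)\big)\le2\big(\sigma\sqrt{\mathcal I}+\sqrt\varepsilon\big).$$

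*(ii) Suppose that the points of $\operatorname{supp}q$ are at least $\Delta$ apart in the maximum norm, and put $\eta=-d\log(1-e^{-\Delta^2/(8\sigma^2)})$. Then*

$$\mathbb E_y\,D_{\rm KL}\big(p(\cdot|y)\,\|\operatorname{law}(\hat x|y)\big)\le\varepsilon+\eta,\qquad\mathbb P(\mathcal D(\hat x)=y)\ge e^{-\varepsilon-\eta}.$$

Part (i) shows that dithering approximately realizes the Gaussian-likelihood model assumed by Floros et al. In both parts, the dependence on $\varepsilon$ is dimension-free.

## 5 Examples

**Eight-bit super-resolution.** For $16\times16$ color measurements stored in eight bits, $d=768$ and $\Delta=1/255$. The law $q$ is singular, so Theorem 3(ii) lets a nearly optimal clean sampler return essentially the same face for nearly every input. With $\sigma=\Delta/10$, dithering that same network gives an average posterior KL error below $\varepsilon+0.003$.

**The choice of noise.** If $\mathcal D=0$, then $\rho=\mathcal N(0,\sigma^2I)$. By (5), the standard Gaussian is the only fixed law of $\xi$ that works for all rectifiable problems.

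**A fractal law.** Condition (6) can fail. It does so for the law of $\sum_{i\ge1}\pm2^{-i^2}$ with independent fair signs, along $\sigma=2^{-j^2}$ (Appendix E.3). For any degradation, rounding the measurements before training gives a problem covered by Theorem 5(ii).

## 6 Discussion

The likelihood objective teaches a flow to expect blurred measurements. The blur is a Wasserstein proximal step, and on rectifiable laws it agrees asymptotically with Gaussian noise of width $\sigma$. Supplying that noise recovers the posterior, even for conditioning signals such as class labels that no smooth bijection can hold as a coordinate.

The results concern the population loss and average over measurements. They do not bound the data or network size needed to make $\varepsilon$ small. We ran no experiments, and do not claim that gradient descent finds the flows of Theorem 3(i) and (ii).

## A Lemma 1

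*Proof.* We adapt the variational arguments of Gangbo (1994) and Cordero-Erausquin & Klartag (2015). Let the closed ball $B_R$ contain $\operatorname{supp}q$. Minimize

$$\int\varphi^*dq+\sigma^2\log\int e^{(\varphi(w)-|w|^2/2)/\sigma^2}dw$$

over convex $R$-Lipschitz functions. The value is finite at $R|\cdot|$ and unchanged by adding constants. We may therefore impose $\varphi(0)=0$, which gives $\varphi^*\ge0$. Arzelà–Ascoli, Fatou's lemma and dominated convergence yield a minimizer. Add a constant to it so that $\int\rho=1$.

For $g\in C(B_R)$, set $\varphi_t(w)=\max_{y\in B_R}\{\langle w,y\rangle-\varphi^*(y)-tg(y)\}$. This is admissible, $|\varphi_t-\varphi|\le|t|\|g\|_\infty$, and $\varphi_t^*\le\varphi^*+tg$ on $B_R$. Where $\varphi$ is differentiable, the maximizers tend to $T(w)$ as $t\to0$, so $\partial_t\varphi_t(w)|_{t=0}=-g(T(w))$. Minimality for both signs of $t$ gives $\int g\,dq=\int g\circ T\,d\rho$. Hence $T_\#\rho=q$.

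With $\psi(y)=\sigma^{-2}(|y|^2/2-\varphi^*(y))$, which lies in $L^1(q)$, expanding the square gives

$$\frac{|w-y|^2}{2\sigma^2}=-\log\rho(w)+G(w,y)+\psi(y).\tag{7}$$

Taking expectations gives (2) with $\int\psi\,dq$ in place of $\mathcal F(\rho)$. Since $G(w,T(w))=0$, the minimum of $\mathcal F$ is $\int\psi\,dq$, attained only at $\rho$. This proves (i) and (ii).

For (iii), let $\varphi',T'$ correspond to $q'$. Put $B=\{\varphi>\varphi'\}=\{\rho>\rho'\}$ and $A=\{\varphi^*<\varphi'^*\}$. For almost every $w\in B$,

$$\varphi^*(Tw)=\langle w,Tw\rangle-\varphi(w)<\langle w,Tw\rangle-\varphi'(w)\le\varphi'^*(Tw).$$

Thus $\rho(B)\le q(A)$. Symmetrically, $w\notin B$ implies $T'w\notin A$, so $q'(A)\le\rho'(B)$. Therefore $\mathrm{TV}(\rho,\rho')=\rho(B)-\rho'(B)\le q(A)-q'(A)$. ∎

## B Theorem 1

### B.1 Decomposition and Stability

Write $W=f_{\mathcal Y}(x)$ and $Y=\mathcal D(x)$ for $x\sim p$. The density of $P_\rho$ is $\rho(f_{\mathcal Y})\,r(f_{\mathcal Z}|f_{\mathcal Y})\,J_f$, so substituting (7) into (1) gives (3).

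The laws $P_\mu$ and $P_\rho$ arise from the same kernel, whose input is recovered by $f_{\mathcal Y}$. Hence $\mathrm{TV}(P_\mu,P_\rho)=\mathrm{TV}(\mu,\rho)$, and Pinsker's inequality gives (5). Data processing also gives

$$D_{\rm KL}(\operatorname{law}W\|\rho)+\mathbb E\,G(W,Y)\le\varepsilon.\tag{8}$$

For (4), rescale the measurement space so that $\sigma=1$, which leaves $\varepsilon$ unchanged. Abbreviate $G=G(W,Y)$ and $V=Y-T(W)$. For every $u$, the increment $\varphi(W+u)-\varphi(W)$ is at least $\langle u,T(W)\rangle$ by convexity. It is also at least $\langle u,Y\rangle-G$ by the definition of $\varphi^*$. Therefore

$$\log\frac{\rho(W+u)}{\rho(W)}\ge\langle u,T(W)-W\rangle-\frac{|u|^2}2+\langle u,V\rangle_+-G.$$

Let $u\sim\mathcal N(0,t^2I)$ be independent of $x$. The ratio on the left would have mean one if $W$ had law $\rho$. By the Donsker–Varadhan inequality, its expected logarithm is at most $D_{\rm KL}(\operatorname{law}W\|\rho)$. With (8), this gives

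$$\frac{t\,\mathbb E|V|}{\sqrt{2\pi}}\le\varepsilon+\frac{t^2d}2.$$

Optimizing over $t>0$ proves (4).

### B.2 Two Layers Approach the Infimum

A *box map* is a bijection between two finite disjoint unions of bounded half-open boxes that is affine on each box, with positive diagonal linear part. If its domain has full $p$-measure, its loss is defined by (1) with $r=\gamma$. Storing addresses in coordinates, as we do next, is an idea from Teshima et al. (2020) and Koehler et al. (2021).

**Lemma 2.** *For such a box map $g$, there are two-layer flows $f$ with $\mathcal L(f,\gamma)\to\mathcal L(g,\gamma)$ and $f^{-1}\to g^{-1}$ in $(q\otimes\gamma)$-measure on the range of $g$.*

*Proof.* Write $g(u,v)=(A_iu,B_iv)$ on $U_i\times V_i$, with $A_i,B_i$ affine. Let $\alpha(v)$ depend only on the pattern $\{i:v\in V_i\}$, with values for distinct patterns farther apart than the diameter of $\bigcup U_i$. Define $\beta(u')$ likewise from $\{i:u'\in A_iU_i\}$ and the diameter of $\bigcup B_iV_i$. On $U_i\times V_i$, apply

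$$u_1=u+\alpha(v),\quad v_1=B_iv+\beta(A_iu),\quad u_2=A_i(u_1-\alpha(v)),\quad v_2=v_1-\beta(u_2).$$

The value $u_1$ determines the pattern of $v$, hence $u$, and hence $i$ because the boxes are disjoint. In the same way, $v_1$ determines $i$ and $v$. These four updates are therefore two coupling layers with finitely-valued Borel conditioners, which we extend by zero. Their output is $g(u,v)$.

Let $\lambda$ be the sum of $p$ and the image under $g^{-1}$ of $q\otimes\gamma$ restricted to the range of $g$. Apply Lusin's theorem to each conditioner, under the measure that $\lambda$ induces on its input. This gives continuous conditioners with the same bounds, for which the map and its Jacobian agree with those of $g$ outside a set of arbitrarily small $\lambda$-measure. The loss integrands are uniformly bounded on $\operatorname{supp}p$, so both convergences hold.

Finally, approximate the continuous conditioners by networks. The map, its inverse and its log-Jacobian then converge uniformly on compact sets. ∎

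It remains to construct nearly optimal box maps. Choose an integer $M$ with $\operatorname{supp}q\subset(-M,M)^d$. Let $\nu=\rho^M\otimes\gamma^M$ be $\rho\otimes\gamma$ conditioned on $[-M,M)^n$. Take $x\sim p$, take $w\sim\rho^M$ optimally coupled to $\mathcal D(x)$, and take $z\sim\gamma^M$ independently. For dyadic cubes $Q,R$ of side $2^{-l}$, put

$$m_{QR}=\mathbb P(x\in Q,\ (w,z)\in R),$$

and discard pairs of mass zero.

Cut each $Q$ along the first coordinate into slabs $Q_R$ with $p(Q_R)=m_{QR}$. Cut each $R$ along the first coordinate into slabs $R_Q$ of volume $|R|\,m_{QR}/\nu(R)$, using one fixed ordering of the cubes $Q$. Let $g$ be the box map sending $Q_R$ onto $R_Q$. Jensen's inequality gives

$$-\mathbb E_p\log J_g=\sum m_{QR}\log\frac{|Q_R|}{m_{QR}}+\sum_R\nu(R)\log\frac{\nu(R)}{|R|}\le h(p_l)-h(\nu),$$

where $p_l$ is the dyadic histogram of $p$. Since $p_l\to p$ almost everywhere on a bounded set and $t\log t\ge-1/e$, Fatou's lemma gives $\limsup h(p_l)\le h(p)$.

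The cubes containing $x$ and $g(x)$ have the same joint law as those containing $x$ and $(w,z)$. Also, the conditional expectations of $\mathcal D$ on dyadic cubes converge to $\mathcal D$ in $L^2(p)$. The quadratic terms of the loss therefore converge to those of $(x,w,z)$, and

$$\limsup_{l\to\infty}\mathcal L(g,\gamma)\le h(p)+\mathcal F(\rho^M)+D_{\rm KL}(\gamma^M\|\gamma).$$

Since $\rho$ has Gaussian tails, the right side tends to $h(p)+\mathcal F(\rho)$ as $M\to\infty$. Lemma 2 completes the proof. ∎

## C Theorem 2

### C.1 The Limit

Since $q$ has a density and $\varphi^*$ is finite $q$-almost everywhere, $S=\nabla\varphi^*$ exists $q$-almost everywhere. Moreover, $S\circ T$ is the identity $\rho$-almost everywhere.

Where $S(y)$ exists, it is the only zero of the nonnegative convex function $G(\cdot,y)$. Thus $G(w_j,y)\to0$ forces $w_j\to S(y)$. By (3), $f_{\mathcal Y}(x)\to S(\mathcal D(x))$ in $p$-probability.

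It follows that $(f_{\mathcal Y}(x),x)$ converges in law to $\rho(dw)\,p(dx|T(w))$. This holds under $p$, and by Pinsker's inequality also under $P_\rho$. Under $P_\rho$ the first marginal is always $\rho$, and

$$dP_q=(q/\rho)(f_{\mathcal Y})\,dP_\rho.$$

Approximating $q/\rho$ in $L^1(\rho)$ by bounded continuous functions gives the claimed limit under $P_q$.

The same approximation shows that events of vanishing $p$-probability have vanishing $P_q$-probability. By (4), $\mathcal D(\hat x)-T(y)\to0$ in probability. All these variables are bounded, so the mean squared error converges.

### C.2 The Upper Bound

Set $\sigma=1$. At every point $w$ where $\varphi$ is differentiable, convexity gives

$$\log\rho(v)\ge\log\rho(w)+\tfrac12|w-T(w)|^2-\tfrac12|v-T(w)|^2\qquad\text{for all }v.\tag{9}$$

Take $W\sim\rho$, so that $Y=T(W)\sim q$. Put $a=Y-W$ and $b=T(Y)-Y$. Applying (9) first with $(w,v)=(W,Y)$ and then with $w=Y$ gives

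$$\frac{\rho(W+u)}{\rho(W)}\ge\exp\frac{|a|^2+|b|^2-|u-a-b|^2}{2}.$$

For an independent $u\sim\mathcal N(0,sI)$, the left side has mean one. Averaging the right side over $u$ gives

$$(1+s)^{-d/2}\exp\Big(\frac{|a|^2+|b|^2}2-\frac{|a+b|^2}{2(1+s)}\Big).$$

Since $|a+b|^2/(1+s)\le|a|^2+|b|^2/s$, we obtain

$$\mathbb E\exp\Big(\frac{s-1}{2s}|b|^2\Big)\le(1+s)^{d/2}.$$

Jensen's inequality and minimization over $s>1$ give $\mathbb E|b|^2\le c_*d$. The minimizer $s_*\approx2.8145$ satisfies

$$\log(1+s_*)=\frac{s_*(s_*-1)}{1+s_*},\qquad c_*=\frac{s_*^2}{1+s_*}.\tag{10}$$

### C.3 Sharpness

Keep $\sigma=1$. Choose $c>0$ and $\tau>\sqrt c$ such that

$$\kappa(c,\tau):=\tau\sqrt c-c-\frac{\tau^2-1}2+\log\tau>0.$$

Put $R=\sqrt{cd}$ and $m=e^{-\kappa'd}$, where $0<\kappa'<\kappa(c,\tau)$. Let $q$ place mass $m$ uniformly on the unit ball and mass $1-m$ uniformly on the shell $R\le|y|\le R+1$. We claim that, for large $d$, the map $T$ sends $q$-almost every point into the unit ball.

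By uniqueness, $\varphi(w)=\Phi(|w|)$ with $\Phi$ convex and nondecreasing. Since $T_\#\rho=q$ and $\rho>0$, there is a radius $t_0$ such that $\Phi'\le1$ below $t_0$, $\Phi'\ge R$ above $t_0$, and $\rho(|w|<t_0)=m$.

Suppose that $t_0\le R+1$. Comparing $\Phi$ with $\Phi(t_0)$ on both sides of $t_0$, and using Stirling's formula, gives

$$\frac m{1-m}\le\frac{\int_0^\infty e^{-t^2/2}\,t^{d-1}dt}{\int_{\tau\sqrt d}^{\tau\sqrt d+1}e^{R(t-R-1)-t^2/2}\,t^{d-1}dt}=e^{-\kappa(c,\tau)d+O(\sqrt d)}.$$

This contradicts the choice of $m$. Thus $t_0>R+1$, which proves the claim. Consequently,

$$\mathbb E_q|T(y)-y|^2\ge(1-m)(R-1)^2=(c-o(1))\,d.$$

Take $\tau=\sqrt{1+s_*}>\sqrt{c_*}$. By (10), $\kappa(c_*,\tau)=0$. The derivative of $\kappa$ with respect to $\sqrt c$ at that point is $(1-s_*)/\tau<0$. Every $c$ slightly below $c_*$ is therefore admissible.

To realize $q$, let $x=(y,t)\in\mathbb R^{d+1}$ with $y\sim q$, and let $\mathcal D(x)=y$ on the support. Draw $t$ uniformly from $[0,1]$ when $y$ lies in the shell, and from $[2,3]$ when it lies in the ball. ∎

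## D Theorem 3

*Proof.* (i) Use the box map $g$ of Appendix B.2. For $R=R_{\mathcal Y}\times R_{\mathcal Z}$, independence of $z$ gives

$$m_{QR}/\nu(R)=\mathbb P(x\in Q\mid w\in R_{\mathcal Y}).$$

The cuts of $R$ are thus independent of $R_{\mathcal Z}$, and they are made along a coordinate of $w$. For each $y\in\operatorname{supp}q$, all the points $g^{-1}(y,z)$ with $z\in[-M,M)^{n-d}$ therefore lie in one cube of side $2^{-l}$. Take $M$ and then $l$ large, and apply Lemma 2.

(ii) Choose a compact Lebesgue-null set $K\subset\operatorname{supp}q$ with $q(K)\ge m-\delta/3$. Take $g$ as above, with excess loss below $\delta/2$ and $\gamma([-M,M)^{n-d})>1-\delta/3$. For large $l$, some cube $Q$ with $p(Q)>0$ has its closure in $A$. Fix one of its slabs $R_Q$.

Cover $K\times[-M,M)^{n-d}$ by dyadic cubes of a much finer generation. Their total volume can be made arbitrarily small. Exchange them, by translations, with equally many other cubes inside $R_Q$, and compose this exchange with $g$.

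The result is a box map with the same Jacobian and the same bounded range. It differs from $g$ on a set of arbitrarily small $p$-measure, so its loss is arbitrarily close to that of $g$. Its inverse sends $K\times[-M,M)^{n-d}$ into $Q$. Apply Lemma 2.

(iii) Use the problem of Appendix C.3 with $c=1$, $\tau=3/2$ and $\kappa'=1/4$, and scale the measurements by $\sigma$. This is admissible because $\kappa(1,3/2)=\log(3/2)-1/8>1/4$.

The open set $A=\{t>3/2\}$ has prior probability $e^{-d/4}$, while $p(A|T(y))=1$ for $q$-almost every $y$. Theorem 2 gives $\mathbb P(\hat x\in A)\to1$. Finally, $T(y)$ and $y$ lie on the same ray, so $|T(y)-y|\le(\sqrt d+1)\sigma$. ∎

## E Theorem 4

### E.1 The Criterion

Algorithm 1 has input law $q_\sigma$, so (5) shows that property (b) is equivalent to (6). Assume (6). We must prove (a) and (c). As before, $W=f_{\mathcal Y}(x)$ and $Y=\mathcal D(x)$ with $x\sim p$.

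**Lemma 3.** *The ratio $|W-Y|/\sigma$ is bounded in probability. For every fixed $R$,*

$$\sup_{|u|\le R}\Big|\log\frac{q_\sigma}{\rho}(W+\sigma u)\Big|\to0\quad\text{in probability.}$$

*Proof.* Rescale each problem so that $\sigma=1$. By (4), we may replace $Y$ by $T(W)$. By (8) and Pinsker's inequality, we may then assume $W\sim\rho$. The random functions

$$a(u)=e^{|u|^2/2}\frac{\rho(W+u)}{\rho(W)},\qquad b(u)=e^{|u|^2/2}\frac{q_1(W+u)}{\rho(W)}$$

are log-convex, the first by Lemma 1 and the second as a mixture of exponentials. For each $u$,

$$\mathbb E\,a(u)=\mathbb E\,b(u)=e^{|u|^2/2},\qquad\mathbb E|a(u)-b(u)|=2e^{|u|^2/2}\,\mathrm{TV}(q_1,\rho).$$

A convex function is at most its average over any ball centered at the point. For a nonnegative convex function, the integral over $B_{3R}$ therefore controls the supremum on $B_{2R}$, and hence the Lipschitz constant on $B_R$. So the suprema and Lipschitz constants of $a$ and $b$ on $B_R$ are bounded in probability. Since $\int_{B_R}|a-b|\to0$ in probability, so does $\sup_{B_R}|a-b|$.

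Moreover, $a(u)a(-u)\ge a(0)^2=1$, so $\sup_{B_R}1/a$ is bounded in probability. This proves the second claim. The first follows from $\nabla a(0)=T(W)-W$. ∎

*Property (a).* Define the kernel

$$K_w(dy)=\frac{\mathcal N(w;y,\sigma^2I)\,q(dy)}{q_\sigma(w)}.$$

In Algorithm 1 we have $w=f_{\mathcal Y}(\hat x)$, and the law of $y$ given $\hat x$ is $K_w$. By (b), the pair $(y,\hat x)$ is within $o(1)$ in total variation of $(\tilde y,x)$, where $\tilde y\sim K_W$ given $x$. Since $y-f_{\mathcal Y}(\hat x)=-\sigma\xi$, we get $\tilde y-W\to0$ in probability. Lemma 3 then gives $\tilde y-Y\to0$, which proves (a).

*Property (c).* We show that $K_W$ depends on $x$, asymptotically, only through $Y$. This excludes the collapse of Theorem 3(i).

Let $x'$ be a conditionally independent copy of $x$ given $Y$. Put $W'=f_{\mathcal Y}(x')$ and $\bar W=(W+W')/2$. Completing the square gives the Hellinger affinity

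$$\int\sqrt{dK_W\,dK_{W'}}=e^{-|W-W'|^2/(8\sigma^2)}\frac{q_\sigma(\bar W)}{\sqrt{q_\sigma(W)\,q_\sigma(W')}}.$$

By Lemma 3, $|W-W'|/\sigma$ is bounded in probability. The same lemma lets us replace $q_\sigma$ by $\rho$ at all three points, changing the logarithm by $o(1)$ in probability. After this replacement the quadratic terms cancel, and the logarithm is

$$\frac1{\sigma^2}\Big(\varphi(\bar W)-\frac{\varphi(W)+\varphi(W')}2\Big)\ge-\frac{G(W,Y)+G(W',Y)}2.$$

Here we used $\varphi(\bar W)\ge\langle\bar W,Y\rangle-\varphi^*(Y)$. Both terms $G$ have mean at most $\varepsilon$. The affinity therefore tends to one in probability, and $\mathbb E\,\mathrm{TV}(K_W,K_{W'})\to0$.

Given $(x,x')$, draw $y^*\sim K_{W'}$. Then $(y^*,x)$ is within $o(1)$ in total variation of $(y,\hat x)$, and $y^*$ is independent of $x$ given $Y$. Fix a Borel set $A$, put $m(y)=p(A|y)$, and let $s(y)$ be the sign of $\mathbb P(\hat x\in A|y)-m(y)$. Then

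$$\begin{aligned}\mathbb E|\mathbb P(\hat x\in A|y)-m(y)|&=\mathbb E\,s(y^*)\big(\mathbf 1_A(x)-m(y^*)\big)+o(1)\\&=\mathbb E\,s(y^*)\big(m(Y)-m(y^*)\big)+o(1).\end{aligned}$$

We finish as in Stone (1977). The variable $Y$ has law $q$, the law of $y^*$ tends to $q$ in total variation, and $y^*-Y\to0$ in probability. Approximating $m$ in $L^1(q)$ by bounded uniformly continuous functions gives $\mathbb E|m(Y)-m(y^*)|\to0$. This proves (c).

### E.2 Rectifiable Laws

Fix $0<\delta<1$. There is a probability measure $q'$ with $\mathrm{TV}(q,q')\le\delta$ that is a finite sum of pieces with disjoint compact supports, each of the following form. In suitable orthonormal coordinates $(u,v)\in\mathbb R^{d-k_i}\times\mathbb R^{k_i}$, piece $i$ is the image of $\theta_i(u)\,du$ under $u\mapsto(u,g_i(u))$. The map $g_i$ is $\delta$-Lipschitz, and $\theta_i\ge0$ is continuous with compact support. For $k_i=d$ the piece is an atom.

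To obtain $q'$, first split $\mathbb R^d$ according to the first summand in Definition 2 that has positive density with respect to $q$. Subdivide using local graph charts with Lipschitz constant $\delta$, extended by Kirszbraun's theorem. Keep compact subsets of finitely many of these disjoint sets. Finally, mollify the projected densities slightly and normalize.

Let $\rho'$ be the minimizer for $q'$. We compare both $q'_\sigma$ and $\rho'$ with

$$\mu=\sum_i\mu_i,\qquad\mu_i(u,v)=\theta_i(u)\,\mathcal N(v;g_i(u),\sigma^2I).$$

*Comparison with $q'_\sigma$.* A noisy sample from piece $i$ is $(u+\sigma\xi_1,\ g_i(u)+\sigma\xi_2)$. Replace $g_i(u)$ by $g_i(u+\sigma\xi_1)$. Given $u$ and $\xi_1$, this shifts a Gaussian of width $\sigma$ by at most $\delta\sigma|\xi_1|$. The cost in total variation is therefore at most $\delta\sqrt d$. The resulting law is $\mu$ with each $\theta_i$ replaced by its Gaussian smoothing, which tends to $\theta_i$ in $L^1$. Thus

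$$\limsup_{\sigma\to0}\mathrm{TV}(q'_\sigma,\mu)\le\delta\sqrt d.\tag{11}$$

*Comparison with $\rho'$.* On piece $i$, set $\omega(u,g_i(u))=\theta_i(u)(2\pi\sigma^2)^{-k_i/2}$. Define

$$\Omega(w)=\sup_{y\in\operatorname{supp}q'}\omega(y)\,e^{-|w-y|^2/(2\sigma^2)}.$$

Draw $Y\sim q'$, let $i$ be its piece, and put $W=Y+(0,\sigma\xi_2)$, so that $W\sim\mu$. The pieces are separated, so Fano's inequality gives $\mathbb E\log(\mu/\mu_i)(W)=H(i|W)\to0$. Consequently,

$$\frac{\mathbb E|W-Y|^2}{2\sigma^2}-h(\mu)=\int\log\omega\,dq'+o(1).$$

On the other hand, $|w-y|^2/(2\sigma^2)\ge\log\omega(y)-\log\Omega(w)$. By Jensen's inequality, the minimal value of the functional for $q'$ is at least

$$\int\log\omega\,dq'-\int\log(\Omega/\rho')\,d\rho'\ge\int\log\omega\,dq'-\log\int\Omega.$$

Identity (2) now gives $D_{\rm KL}(\mu\|\rho')\le\log\int\Omega+o(1)$.

To estimate $\int\Omega$, bound the supremum by the sum of the suprema over the pieces. For $w=(u,g_i(u)+\sigma s)$ and $y=(u+\sigma t,g_i(u+\sigma t))$, the Lipschitz bound gives

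$$|w-y|^2/\sigma^2\ge|t|^2+|s|^2-2\delta|s||t|\ge(1-\delta)(|s|^2+|t|^2).$$

Integrating over $s$ yields

$$\int\Omega\le(1-\delta)^{-d/2}\sum_i\int\sup_t\Big[\theta_i(u+\sigma t)\,e^{-(1-\delta)|t|^2/2}\Big]du\ \longrightarrow\ (1-\delta)^{-d/2}.$$

Indeed, the integrand tends to $\theta_i(u)$. For $\sigma\le1$, it is dominated by $\|\theta_i\|_\infty\exp(-(1-\delta)\operatorname{dist}(u,\operatorname{supp}\theta_i)^2/2)$.

Combining this with (11), Pinsker's inequality and Lemma 1(iii) gives

$$\limsup_{\sigma\to0}\mathrm{TV}(q_\sigma,\rho_\sigma)\le2\delta+\delta\sqrt d+\sqrt{\frac d4\log\frac1{1-\delta}}.$$

Letting $\delta\to0$ proves (6).

Finally, suppose that $\mathcal D$ is $C^1$ with locally constant rank on an open set of full $p$-measure. The rank theorem makes $\mathcal D$ a coordinate projection in countably many $C^1$ charts, and Fubini's theorem shows that $q$ is rectifiable. By $C^1$ cell decomposition, every semialgebraic map has this property outside a closed null set. ∎

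### E.3 The Fractal Example

The law in Section 5 is realized by taking $p$ uniform on the unit square and applying the quantile function of $q$ to the first coordinate.

Let $\sigma=2^{-j^2}$, and call the sums $c=\sum_{i<j}\pm2^{-i^2}$ centers. Distinct centers are at least $2^{2j-1}\sigma$ apart, and $\operatorname{supp}q$ lies within $o(\sigma)$ of the points $c\pm\sigma$. Up to a constant, $\log q_\sigma(c+\sigma u)+u^2/2$ therefore tends to $\log\cosh u$, uniformly over centers and over $|u|\le1$.

Suppose that (6) held. Then $W$ would be within $O(\sigma)$ of a center in probability. By Lemma 3, the convex functions $\log\rho(c+\sigma u)+u^2/2$ would have the same limit along some sequence of centers. Their derivatives $(T(c+\sigma u)-c)/\sigma$ would then tend to $\tanh u$ for almost every $|u|<1$. But $T$ takes values in $\operatorname{supp}q$, so these derivatives have modulus at least $1-o(1)$. This is a contradiction. ∎

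## F Theorem 5

*Proof.* (i) We use the HWI inequality (Otto & Villani, 2000) in its Euclidean form: $h(\mu)-h(q)\le W_2(\mu,q)\sqrt{\mathcal I}$ for every density $\mu$ with finite second moment. Applying (2) to the diagonal coupling of $q$ gives

$$D_{\rm KL}(q\|\rho)\le W_2(\rho,q)\sqrt{\mathcal I}-\frac{W_2^2(\rho,q)}{2\sigma^2}\le\frac{\sigma^2\mathcal I}2.\tag{12}$$

Let $a^2=\mathbb E_p|f_{\mathcal Y}(x)-\mathcal D(x)|^2$. From (2), (8), the bound $\mathcal F(\rho)\le-h(q)$ and HWI, we get $a^2/(2\sigma^2)\le\varepsilon+a\sqrt{\mathcal I}$. Hence

$$a/\sigma\le2\sigma\sqrt{\mathcal I}+\sqrt{2\varepsilon}.\tag{13}$$

We now change the law of $(y,\hat x)$ in three steps, recording the cost of each in total variation.

First, replace the density $q(y)\,\mathcal N(w;y,\sigma^2I)$ of $(y,w)$ by $q(w)\,\mathcal N(y;w,\sigma^2I)$. The cost is at most

$$\frac12\,\mathbb E_\xi\int|q(y+\sigma\xi)-q(y)|\,dy\le\frac\sigma{\sqrt{2\pi}}\int|\nabla q|\le\frac{\sigma\sqrt{\mathcal I}}{\sqrt{2\pi}}.$$

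The pair now has the law of $(f_{\mathcal Y}(x)+\sigma\xi,x)$ with $x\sim P_q$.

Second, replace $P_q$ by $p$. By (5) and (12), this costs at most $\sigma\sqrt{\mathcal I}/2+\sqrt{\varepsilon/2}$.

Third, replace $f_{\mathcal Y}(x)$ by $\mathcal D(x)$. This shifts a Gaussian and costs at most $a/(\sigma\sqrt{2\pi})$.

By (13), the total is at most $1.7\,\sigma\sqrt{\mathcal I}+1.3\sqrt\varepsilon$.

(ii) Put $\omega(y)=(2\pi\sigma^2)^{d/2}e^{\psi(y)}$ on the finite set $\operatorname{supp}q$. Then (7) reads

$$\rho(w)=e^{G(w,y)}\,\omega(y)\,\mathcal N(w;y,\sigma^2I).$$

The open cubes of side $\Delta$ centered at these points are disjoint. Each has mass at least $e^{-\eta}$ under its own Gaussian. Since $G\ge0$, integrating over the cubes gives $\sum_y\omega(y)\le e^\eta$.

Given $y$, Algorithm 1 has density $P_\rho(x)\,e^{-G(f_{\mathcal Y}(x),y)}/\omega(y)$. The posterior has density $p(x)/q(\{y\})$ on $\mathcal D^{-1}(y)$. By (3) and Jensen's inequality, the average divergence is

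$$\varepsilon+\sum_yq(\{y\})\log\frac{\omega(y)}{q(\{y\})}\le\varepsilon+\eta.$$

The posterior is supported on $\mathcal D^{-1}(y)$, so the divergence at $y$ is at least $-\log\mathbb P(\mathcal D(\hat x)=y\mid y)$. Averaging over $y$ and applying Jensen's inequality gives the last claim. ∎
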